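\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\makeatletter
\renewcommand{\fnum@algorithm}{\fname@algorithm}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\TTT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Differentially Private Learning at the Rates of Winnow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a polynomial-time $(\eps,\delta)$-differentially private online learner for halfspaces over $[-1,1]^d$. On every fixed sequence of $T$ examples with $\ell_1$-margin $\rho$ it makes $\tilde O\big(\frac{1}{\rho^2\eps}\big)$ mistakes, hiding factors polylogarithmic in $d$, $T$ and $1/\delta$. This recovers the rate of the non-private Winnow algorithm and is optimal up to the hidden factors. In the PAC model we also recover Winnow's sharper rate for $r$-of-$k$ threshold functions, reaching error $\alpha$ in polynomial time from $\tilde O\big(\frac{rk}{\alpha\eps}\big)$ examples.
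\end{abstract}

\section{Introduction}

Many learning problems have far more attributes than examples. A medical record or a browsing history may have millions of attributes, few of which bear on the label. The classical tool for such data is Littlestone's Winnow algorithm~\cite{Lit88}, whose number of mistakes grows only logarithmically with the number of attributes. Data of this kind also tend to describe individuals, and a learner that keeps publishing updated classifiers can reveal a great deal about them. The standard way to prevent this is to require differential privacy.

\begin{definition}[\cite{DMNS06}]\label{def:dp}
Two sequences of examples are {\em neighboring} if they have the same length and disagree in one position. A randomized algorithm $\AAA$ is $(\eps,\delta)$-{\em differentially private} if all neighboring $S,S'$ and all sets $Q$ of outputs satisfy
$$\Pr[\AAA(S)\in Q]\le e^{\eps}\cdot\Pr[\AAA(S')\in Q]+\delta .$$
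\end{definition}

An online learner works in $T$ rounds. In each round it publishes a hypothesis and then receives a labeled example, which the hypothesis may misclassify. The learner is private if the entire list of hypotheses satisfies Definition~\ref{def:dp}. Mistakes are counted on a worst-case sequence that is fixed in advance, as in~\cite{GL21,AFKT23}. (For adaptively chosen inputs, strong lower bounds hold already for prediction with a perfect expert~\cite{LY26}.) Golowich and Livni~\cite{GL21} showed that every class with a finite mistake bound is privately learnable in this model. General constructions of this kind are not efficient, however, and they lose much of the non-private mistake bound.

In this work we determine, up to logarithmic factors, the private mistake bound for halfspaces with an $\ell_1$-margin, and we attain it in polynomial time.

\subsection{Winnow, the Perceptron, and Existing Techniques}

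A sequence of examples $(x_t,y_t)\in[-1,1]^d\times\{\pm1\}$ has {\em margin $\rho$} if some vector $v$ with $\|v\|_1\le1$ satisfies $y_t\ip{v}{x_t}\ge\rho$ for all $t$. Let $\theta$ be the sum of $y_tx_t$ over the mistakes made so far. Winnow gives each attribute a weight that is exponential in the corresponding entry of $\theta$, and makes $O(\log(d)/\rho^2)$ mistakes~\cite{Lit88,GLS01}. The Perceptron uses $\theta$ itself as its weight vector, and its bound is $d/\rho^2$~\cite{Nov62}.

The Perceptron is linear in the examples, so it combines well with private counters~\cite{DNPR10,CSS11}, a familiar tool in private online learning~\cite{JKT12}. This leaves the factor $d$ in place. Winnow is harder to make private, since the noise needed to hide one example in all $d$ entries of $\theta$ has magnitude about $\sqrt d$ per entry, and it would appear in the exponent.

Bun and Fang~\cite{BF26} recently constructed a private analog of Winnow, which is the work closest to ours. Its mistake bound is polylogarithmic in $d$ and polynomial in $1/\rho$, but it does not reach the quadratic rate. If running time is ignored, one can instead use the private algorithm of Asi et al.~\cite{AFKT23}, which makes $\tilde O(\log^{1.5}(N)/\eps)$ mistakes given $N$ experts of which one is perfect. Taking as experts all majority votes of $O(\log(T)/\rho^2)$ signed attributes gives $\tilde O(1/(\rho^3\eps))$ mistakes in time $d^{O(\log(T)/\rho^2)}$. To our knowledge this was the best bound available, with any running time.

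A rough calculation shows why the exponent $3$ is a natural barrier. Drawing an attribute according to Winnow's weights is an instance of the exponential mechanism~\cite{MT07}, and about $1/\rho^2$ draws describe the current hypothesis well enough. There are about $1/\rho^2$ updates, and hence $1/\rho^4$ draws in all. If each update averages $b$ mistakes, then one example moves each exponent by $\rho/b$. Composition~\cite{DRV10} then calls for $b\approx1/(\rho\eps)$, which again gives $1/(\rho^3\eps)$ mistakes. The question is whether a private learner can keep both the exponent $2$ and the polylogarithmic dependence on $d$.

\subsection{Our Results}

We show that it can.

\begin{theorem}[informal]\label{thm:introMain}
There is a polynomial-time $(\eps,\delta)$-differentially private online learner that, on every sequence with margin $\rho$, makes $\tilde O\big(\frac{1}{\rho^2\eps}\big)$ mistakes with probability $1-\beta$.\footnote{The $\tilde O$ notation hides factors polylogarithmic in $d,T,1/\beta,1/\delta$, and for PAC learning also in $1/\alpha$. Explicit bounds appear in Theorems~\ref{thm:online} and~\ref{thm:pac}.} When $d$ and $T$ are large enough and $\delta\le\eps$, every private learner makes $\Omega\big(\frac{1}{\rho^2\eps}\big)$ mistakes in expectation on some such sequence.
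\end{theorem}

The learner outputs halfspaces and need not know $\rho$. It also tolerates noise: if some vector has total hinge loss $H$ at margin $\rho$, then the number of mistakes is at most $H+\tilde O\big(\sqrt{H/(\rho^2\eps)}+1/(\rho^2\eps)\big)$.

Our learner does not approximate Winnow's weights. It runs a noisy Perceptron on a short list of attributes, and it adds an attribute to the list when the corresponding entry of $\theta$ passes a random threshold. Privacy is paid only for the attributes on the list, so the main task is to show that the list stays short. We draw the thresholds so that, for every attribute that passes its threshold, a constant fraction of an attribute on average goes well beyond it. When this happens we cut the attribute's weight, which removes a fixed amount from the Perceptron's squared norm. Since the squared norm grows slowly, there can be few cuts, and so few attributes on the list.

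Winnow has a sharper guarantee for some sparse targets. An {\em $r$-of-$k$ threshold function} is positive when at least $r$ out of $k$ specified literals are true. Its margin is of order $1/k$, yet Winnow makes only $O(rk\log d)$ mistakes on it~\cite{Lit88}. Kaplan, Mansour, Matias and Stemmer~\cite{KMMS19} gave an efficient private PAC learner with sample complexity $\tilde O(\frac{k}{\alpha\eps})$ for disjunctions and conjunctions. For the intermediate values of $r$, methods that use only the margin pay at least $k^2$. We obtain Winnow's rate for every $r$.

\begin{theorem}[informal]\label{thm:introPAC}
There is a polynomial-time $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for $r$-of-$k$ threshold functions over $d$ Boolean variables with sample complexity $\tilde O\big(\frac{rk}{\alpha\eps}\big)$.
\end{theorem}

Both privacy proofs charge an example only for the selections that it can influence. This way of accounting is due to Gupta et al.~\cite{GLMRT10}. It was brought to labeled examples in~\cite{KMMS19}, and combined with the sparse vector technique~\cite{DNRRV09} in~\cite{KMS21,CL23}. We use two more known ideas in the online learner. Sampling coordinates at geometrically varying rates is common in streaming algorithms~\cite{IW05}, and a union bound over the possible sets of mistakes is the basic argument of sample compression~\cite{LW86}.

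\section{Preliminaries}

Throughout, $\eps,\rho\in(0,1]$ and $\alpha,\beta,\delta\in(0,1)$, and $C$ is a sufficiently large absolute constant. We write $x(j)$ for the $j$th entry of a vector $x$, and $e_j$ for the $j$th unit vector. Running time counts real arithmetic operations and draws from standard distributions.

\begin{definition}[Online learner]
In each round $t\in[T]$, an {\em online learner} outputs $w_t\in\R^d$ and then receives $(x_t,y_t)\in[-1,1]^d\times\{\pm1\}$. Round $t$ is a {\em mistake} if $y_t\ip{w_t}{x_t}\le0$. The learner is $(\eps,\delta)$-differentially private if the map from the sequence of examples to $(w_1,\dots,w_T)$ is.
\end{definition}

Privacy is required for all sequences, whether or not they have a margin. We will use the following form of the Chernoff bound.

\begin{observation}\label{obs:chernoff}
Let $Z_1,\dots,Z_m\in\{0,1\}$ be random, and let $p_i$ be the probability that $Z_i=1$ given the past. Put $Z=\sum_iZ_i$ and $\mu=\sum_ip_i$. For every $x\ge0$, each of the events $Z>2\mu+x$ and $\mu>2Z+2x$ has probability at most $e^{-x}$.
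\end{observation}

\begin{proof}
Given the past, both $e^{Z_i-2p_i}$ and $e^{p_i/2-Z_i}$ have expectation at most $1$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

\subsection{Noisy counters}

We use the tree counter of~\cite{DNPR10,CSS11} with Gaussian noise. It receives up to $T$ vectors $f_1,f_2,\ldots\in\R^M$, one at a time. When a dyadic interval $I$ of time steps ends, it draws a sample from $\mathcal N(\sum_{t\in I}f_t,\,\sigma^2I_M)$. Its estimate $\tilde F_t$ of $F_t=f_1+\dots+f_t$ is the sum of the samples for the intervals in the binary decomposition of $[1,t]$. Each $f_t$ enters at most $1+\log_2T$ samples. The error $\xi_t=\tilde F_t-F_t$ does not depend on the input, and each $\xi_t(a)$ is a centered Gaussian of variance at most $(1+\log_2T)\sigma^2$. The error sequences $(\xi_t(a))_t$ of different coordinates $a$ are independent.

\subsection{Privacy accounting}

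A {\em coin with log-odds $u$} lands heads with probability $1/(1+e^{-u})$. Given a parameter $\lambda$, we say that the coin {\em misbehaves} if it lands heads although $u\le-\lambda$, or lands tails although $u\ge\lambda$. This has probability at most $e^{-\lambda}$.

Our algorithms generate a {\em transcript} in a bounded number of steps. Each step is a draw that does not depend on the input, a coin with log-odds $u$, or a sample from $\mathcal N(\mu,\sigma^2I)$. The type of the step and the value of $\sigma$ are determined by the transcript so far, while $u$ and $\mu$ may also depend on the input. Fix two inputs $S,S'$. Along a given transcript, write $u,\mu$ for the values computed from $S$, and $u',\mu'$ for those computed from $S'$. A coin is {\em sensitive} if $u\ne u'$.

The next lemma says that coins landing tails need not be paid for. It is a variant of the bounds in~\cite{GLMRT10,KMS21,CL23}. We prove it through the moment generating function of the privacy loss, as in~\cite{BS16}, so that coins and Gaussian samples can be interleaved.

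\begin{lemma}\label{lem:privacy}
Suppose that along every transcript we have $|u-u'|\le\kappa$ for all coins, at most $h$ sensitive coins land heads, and the Gaussian steps satisfy $\sum\|\mu-\mu'\|_2^2/\sigma^2\le V$. Let $s\ge1$ satisfy $s\kappa\le1/4$. Then every set $Q$ of transcripts satisfies $\Pr_S[Q]\le e^{\eps_0}\Pr_{S'}[Q]+\delta$, where
$$\eps_0=5s\kappa^2h+sV+\frac{\ln(1/\delta)}{s}.$$
\end{lemma}

\begin{proof}
Run the algorithm on $S$. For each step, let $X$ be the logarithm of the ratio between the conditional likelihoods of its outcome under $S$ and under $S'$. The expectations in the next two paragraphs are conditioned on the earlier steps.

Consider a sensitive coin with heads probability $p$. Let $a=u-u'$, and let $Z$ indicate heads. Under $S'$ the heads probability is $pe^{-a}/(1-p+pe^{-a})$, so $X=aZ+\ln(1-p+pe^{-a})$. For $c=5s^2\kappa^2$ we get
$$\E\big[e^{sX-cZ}\big]=(1-p+pe^{sa-c})(1-p+pe^{-a})^s\le\exp\Big(p\big(e^{sa-c}-1-s(1-e^{-a})\big)\Big).$$
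Let $y=s(a-a^2)$, so that $|y|\le2s\kappa\le1/2$. Then
$$1+s(1-e^{-a})\ge1+y\ge e^{y-y^2}\ge e^{sa-c},$$
and hence $\E[e^{sX-cZ}]\le1$.

In a Gaussian step $X$ is distributed as $\mathcal N(\nu/2,\nu)$ with $\nu=\|\mu-\mu'\|_2^2/\sigma^2$, so $\E[e^{sX-s^2\nu}]\le1$. In every other step $X=0$.

Let $\Lambda$ be the sum of $X$ over all steps. Multiplying the bounds above gives $\E[e^{s\Lambda}]\le e^{ch+s^2V}$, and so $\Pr_S[\Lambda>\eps_0]\le\delta$ by Markov's inequality. Since $e^\Lambda$ is the likelihood ratio of the transcript, we also have $\Pr_S[Q\text{ and }\Lambda\le\eps_0]\le e^{\eps_0}\Pr_{S'}[Q]$.
\end{proof}

\section{A Generic Construction via the Perceptron}\label{sec:generic}

In this section we study the following game, which involves neither labels nor a margin. In round $t$ the algorithm outputs $w_t\in\R^n$ and then receives $z_t\in[-1,1]^n$. The round is an {\em update} if $z_t\neq0$ and $\ip{w_t}{z_t}\le0$. The goal is that, if there are $N$ updates, then no entry of the sum of their vectors exceeds $\tilde O(\sqrt N)$. We achieve this with privacy parameter $1$ using algorithm \texttt{TicketPerceptron}.

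\begin{algorithm}[ht]
\caption{\texttt{TicketPerceptron}}
{\bf Settings:} $\lambda=\lceil C\ln\frac{2nT}{\beta\delta}\rceil$ and $L=\lceil\log_2n\rceil+8$.

\smallskip
{\bf Input:} Vectors $z_1,\dots,z_T\in[-1,1]^n$, one per round.

\smallskip
The rounds are divided into phases. The first phase has capacity $M=2^{12}\lambda$. A phase of capacity $M$ runs as follows.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Set $\sigma=6\lambda\sqrt M$, $\Delta=13\lambda^2\sqrt M$ and $\theta=0\in\R^n$. Start a new tree counter over $\R^M$ with noise $\sigma$. Create empty {\em slots} $a=1,\dots,M$, each with $c_a=0$. An occupied slot $a$ will hold an index $j_a\in[n]$.
\item Make each triple $(j,\ell,i)\in[n]\times\{0,\dots,L\}\times[M]$ a {\em ticket} independently with probability $2^{\ell-L}$. Let $\TTT$ be the set of tickets.
\item In each round $t$ of the phase:
\begin{enumerate}[itemsep=2pt]
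\item Output $w_t=\sum_{a\text{ occupied}}\big(\tilde F_{t-1}(a)-c_a\Delta\big)e_{j_a}$ and receive $z_t$. Let $g_t=z_t$ if the round is an update, and $g_t=0$ otherwise. Add $g_t$ to $\theta$.
\item Let $f_t(a)=g_t(j_a)$ for occupied slots and $f_t(a)=0$ for empty ones. Give $f_t$ to the counter and obtain $\tilde F_t$.
\item For each occupied slot $a$ with $\tilde F_t(a)-c_a\Delta\ge2\Delta$, increase $c_a$ by $1$. We call this a {\em cut}.
\item Go over the unused tickets $(j,\ell,i)$ in a fixed order, and toss for each a coin with log-odds $\lambda\big(\theta(j)/\Delta-\ell\big)$. On heads, mark the ticket as used and place $j$ in the first empty slot. As soon as all slots are occupied, stop and declare the phase {\em complete}. The next round then opens a phase of capacity $\min\{2M,\,2^{12}\lambda T\}$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Here $F_t$, $\tilde F_t$ and $\xi_t$ refer to the counter of the current phase, indexed by rounds. An index may occupy several slots. Note that $\lambda\ge1+\log_2T$ and $\lambda\ge\ln(1/\delta)$.

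\begin{claim}\label{claim:corePrivacy}
\texttt{TicketPerceptron} is $(1,\delta)$-differentially private.
\end{claim}

\begin{proof}
Let the transcript consist of the ticket sets, the Gaussian samples of the counters, and the outcomes of the coins. It determines the phases, the slots, the cuts and the outputs. In particular, $g_t$ is a function of $z_t$ and of the transcript that precedes it.

Consider two inputs that disagree only in round $t^*$. The transcript of the first $t^*-1$ rounds has the same distribution on both, so we may condition on it. This fixes the capacity $M$ of the phase containing $t^*$. Along any continuation, the two inputs give the same $g_t$ for all $t\ne t^*$, and their vectors $g_{t^*}$ differ by at most $2$ in each entry. Thus only this phase is affected. Its log-odds differ by at most $\kappa=2\lambda/\Delta=2/(13\lambda\sqrt M)$, and at most $h=M$ of its coins land heads. At most $\lambda$ Gaussian samples have different means, each with $\|\mu-\mu'\|_2^2\le4M$, so we can take $V=4M\lambda/\sigma^2=1/(9\lambda)$.

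Apply Lemma~\ref{lem:privacy} with $s=2\lambda$. We have $s\kappa=4/(13\sqrt M)\le1/4$, and $\eps_0\le\frac{40}{169\lambda}+\frac29+\frac12\le1$.
\end{proof}

\subsection{Utility analysis of \texttt{TicketPerceptron}}

We begin with an informal outline. A ticket $(j,\ell,i)$ is used roughly when $\theta(j)$ reaches $\ell\Delta$. Each index has $M$ tickets of level $L$, so a phase ends before any entry of $\theta$ goes much above $L\Delta=\tilde O(\sqrt M)$. It therefore suffices to show that a phase cannot be completed with far fewer than $M$ updates.

The density of tickets only doubles from one level to the next. Hence, for a fixed trajectory of $\theta$, the tickets whose level is exceeded by $5\Delta$ are about a constant fraction of those whose level is reached. Each of them causes a cut. A cut lowers the squared norm of the slot weights by at least $\Delta^2$, while an update raises it by at most $\Delta^2$. So there are at least as many updates as cuts.

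Two dependencies need care. First, the trajectory of $\theta$ depends on the tickets. It is determined by the set of updates, however, and we can afford a union bound over such sets. Second, the contents of the slots depend on the noise. Here we use the fact that a slot is filled before its own noise is ever read. This is the reason that a cut subtracts a constant and never empties a slot: the occupied slots always form a prefix, so their total noise is controlled by a martingale.

For the formal proof, fix a sequence $z_1,\dots,z_T$ and consider one phase. For $U\subseteq[T]$ define
$$\Theta_U(j)=\max_{0\le t'\le T}\ \sum_{t\in U,\;t\le t'}z_t(j),$$
and define two sets of triples,
$$A_U=\{(j,\ell,i):\Theta_U(j)\ge(\ell-1)\Delta\},\qquad B_U=\{(j,\ell,i):\Theta_U(j)\ge(\ell+5)\Delta\}.$$
If $U$ is the set of updates of the phase, then $\Theta_U(j)$ is the largest value that $\theta(j)$ takes during the phase. For a set $A$ of triples let $\mu(A)=\sum_{(j,\ell,i)\in A}2^{\ell-L}$, which is the expected number of tickets in $A$.

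\begin{observation}\label{obs:shift}
For every $U\subseteq[T]$ we have $\mu(A_U)\le64\,\mu(B_U)+M/4$.
\end{observation}

\begin{proof}
The triples with $\ell\le5$ contribute at most $63nM2^{-L}\le M/4$. The map $(j,\ell,i)\mapsto(j,\ell-6,i)$ sends the other triples of $A_U$ injectively into $B_U$, and divides their contribution by $64$.
\end{proof}

We call the phase {\em good} if the following four events occur.
\begin{enumerate}[label=(G\arabic*),itemsep=2pt]
\item No coin of the phase misbehaves.
\item $|\xi_t(a)|\le\Delta$ for every round $t$ of the phase and every slot $a$.
\item In every round $t$ of the phase, $\sum_a\xi_{t-1}(a)z_t(j_a)\ge-\sqrt M\Delta$, where the sum is over the slots occupied at the start of the round.
\item For every $U\subseteq[T]$, writing $x_U=\lambda(|U|+1)$, we have
$$|\TTT\cap A_U|\le2\mu(A_U)+x_U\qquad\text{and}\qquad\mu(B_U)\le2|\TTT\cap B_U|+2x_U.$$
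\end{enumerate}

\begin{claim}\label{claim:good}
With probability at least $1-\beta/2$, all phases are good.
\end{claim}

\begin{proof}
Condition on everything that precedes a phase. This fixes its first round and its capacity. The phase tosses at most $Tn(L+1)M$ coins, so (G1) fails with probability at most $Tn(L+1)Me^{-\lambda}$. Each $\xi_t(a)$ has variance at most $\lambda\sigma^2$, and $\Delta^2/(2\lambda\sigma^2)\ge\lambda$. So (G2) fails with probability at most $2TMe^{-\lambda}$.

For (G3), draw all the randomness of the phase in advance: the tickets, a uniform variable for each coin that might be tossed, and the noise of the counter up to round $T$. Let $\mathcal F_a$ be generated by the tickets, the uniform variables, and the noise in slots $1,\dots,a$. The algorithm does not read coordinate $a$ of the counter, or any later coordinate, before slot $a$ is occupied. Therefore $\mathcal F_{a-1}$ determines whether slot $a$ is ever occupied and, if so, it determines $j_a$. Fix a round $t$ after the first round of the phase. Let $\zeta_a=z_t(j_a)$ if slot $a$ is ever occupied, and $\zeta_a=0$ otherwise. As $z_t$ is fixed, $\zeta_a\in[-1,1]$ is determined by $\mathcal F_{a-1}$, whereas $\xi_{t-1}(a)$ is independent of $\mathcal F_{a-1}$. Hence for every $\eta>0$ the sequence
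$$\exp\Big(-\eta\sum_{a\le b}\xi_{t-1}(a)\zeta_a-\frac{b\,\eta^2\lambda\sigma^2}{2}\Big),\qquad b=0,1,\dots,M,$$
is a nonnegative supermartingale. Take $\eta=\Delta/(\sqrt M\lambda\sigma^2)$. By the maximal inequality, the probability that some partial sum $\sum_{a\le b}\xi_{t-1}(a)\zeta_a$ is below $-\sqrt M\Delta$ is at most $\exp(-\Delta^2/(2\lambda\sigma^2))\le e^{-\lambda}$. The sum in (G3) is one of these partial sums, and in the first round it is empty. So (G3) fails with probability at most $Te^{-\lambda}$.

For a fixed $U$, the sets $A_U$ and $B_U$ do not depend on the tickets. By Observation~\ref{obs:chernoff}, (G4) fails with probability at most $2\sum_{N\ge0}T^Ne^{-\lambda(N+1)}\le4e^{-\lambda}$.

There are at most $T$ phases, each with $M\le2^{12}\lambda T$. The total failure probability is thus $O(nL\lambda T^3e^{-\lambda})$, which is at most $\beta/2$ when $C$ is large enough.
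\end{proof}

\begin{claim}\label{claim:energy}
In a good phase, the number of cuts is at most the number of updates.
\end{claim}

\begin{proof}
Let $\omega\in\R^M$ be the vector of slot weights without noise, that is, $\omega(a)$ is the current exact sum $F(a)$ minus $c_a\Delta$. It starts at zero, and it changes only through updates and cuts.

An update in round $t$ adds $f_t$ to $\omega$. Just before this, by the definition of an update and by (G3),
$$\ip{\omega}{f_t}=\ip{w_t}{z_t}-\sum_{a\text{ occupied}}\xi_{t-1}(a)z_t(j_a)\le\sqrt M\Delta .$$
So $\|\omega\|_2^2$ grows by at most $2\sqrt M\Delta+M\le\Delta^2$. When slot $a$ is cut we have $\omega(a)\ge\Delta$ by (G2), so $\|\omega\|_2^2$ drops by $2\omega(a)\Delta-\Delta^2\ge\Delta^2$. The claim follows because $\|\omega\|_2^2$ is never negative.
\end{proof}

\begin{claim}\label{claim:long}
If a good phase of capacity $M$ is complete, then its set $U$ of updates satisfies $M\le2^{11}\lambda|U|$.
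\end{claim}

\begin{proof}
We first show that $|\TTT\cap B_U|\le|U|$. Let $(j,\ell,i)$ be a ticket in $B_U$. Let $t_1$ and $t_2$ be the first rounds of the phase in which $\theta(j)$ reaches $(\ell+1)\Delta$ and $(\ell+5)\Delta$, respectively. Since $\theta(j)$ moves by at most $1\le\Delta$ per round, we have $t_1<t_2$, and $\theta(j)\le(\ell+2)\Delta$ up to and including round $t_1$. The phase does not end in round $t_1$, so by (G1) the ticket is used in round $t_1$ or earlier. Let $a$ be the slot that it fills. From then on $F(a)$ and $\theta(j)$ receive the same increments, and hence $F_{t_2}(a)\ge3\Delta$. If the slot has not been cut before round $t_2$, then by (G2) it is cut in Step~3c of that round. Different tickets fill different slots, so Claim~\ref{claim:energy} gives $|\TTT\cap B_U|\le|U|\le x_U$.

A complete phase uses $M$ tickets, and by (G1) all of them belong to $A_U$. By (G4) and Observation~\ref{obs:shift},
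$$M\le2\mu(A_U)+x_U\le128\,\mu(B_U)+\frac M2+x_U\le256\,|\TTT\cap B_U|+257x_U+\frac M2\le513x_U+\frac M2 .$$
Thus $M\le1026\lambda(|U|+1)$. Since $M\ge2^{12}\lambda$, this forces $|U|\ge3$, and therefore $M\le\frac43\cdot1026\lambda|U|\le2^{11}\lambda|U|$.
\end{proof}

\begin{claim}\label{claim:height}
Throughout a good phase we have $\theta(j)\le(L+2)\Delta$ for every $j$.
\end{claim}

\begin{proof}
All $M$ triples $(j,L,i)$ are tickets. In the first round in which $\theta(j)\ge(L+1)\Delta$, every coin tossed for one of them lands heads, by (G1). So the phase is complete by the end of that round, and $\theta(j)$ never exceeds $(L+1)\Delta+1$.
\end{proof}

Summing over the phases gives the guarantee of the construction.

\begin{theorem}\label{thm:core}
\texttt{TicketPerceptron} is $(1,\delta)$-differentially private and runs in time polynomial in $n$, $T$ and $\lambda$. For every fixed input, with probability at least $1-\beta/2$ the set $U$ of all its updates satisfies
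$$\max_{j\in[n]}\sum_{t\in U}z_t(j)\le O\big(L\lambda^{5/2}\big)\cdot\sqrt{|U|}.$$
\end{theorem}

\begin{proof}
Privacy is Claim~\ref{claim:corePrivacy}, and the running time follows from $M\le2^{12}\lambda T$. By Claim~\ref{claim:good} we may assume that all phases are good, and we may also assume that $U\neq\emptyset$. Let $M_1,\dots,M_P$ be the capacities of the phases. Every phase $p<P$ is complete, so Claim~\ref{claim:long} gives $2M_p\le2^{12}\lambda|U|\le2^{12}\lambda T$. Hence the capacities double exactly, and $M_P\le2^{12}\lambda|U|$. By Claim~\ref{claim:height}, every $j$ satisfies
$$\sum_{t\in U}z_t(j)\le13(L+2)\lambda^2\sum_{p=1}^P\sqrt{M_p}\le52(L+2)\lambda^2\sqrt{2^{12}\lambda|U|}.\qedhere$$
\end{proof}

\section{Halfspaces with a Margin}\label{sec:margin}

We now apply the construction to labeled examples. Adding the negation of every attribute takes care of negative weights. To reduce the privacy parameter from $1$ to $\eps$ we use the standard method of subsampling~\cite{KLNRS11}, which costs a factor of $1/\eps$ in the number of mistakes. In this section $\lambda$ and $L$ have the values set by \texttt{TicketPerceptron} for $n=2d$.

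\begin{algorithm}[ht]
\caption{\texttt{MarginLearner}}
{\bf Input:} Examples $(x_t,y_t)\in[-1,1]^d\times\{\pm1\}$, one per round, and parameters $\eps,\delta,\beta$.

\smallskip
{\bf Tool used:} \texttt{TicketPerceptron} in dimension $n=2d$.

\smallskip
In each round $t$:
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Let $(w^+,w^-)\in\R^d\times\R^d$ be the output of \texttt{TicketPerceptron}. Output $w_t=w^+-w^-$.
\item Receive $(x_t,y_t)$ and let $\bar z_t=y_t\cdot(x_t,-x_t)$.
\item Let $b_t=1$ with probability $q=\eps/2$, and $b_t=0$ otherwise. Give $z_t=b_t\bar z_t$ to \texttt{TicketPerceptron}.
\end{enumerate}
\end{algorithm}

\begin{claim}\label{claim:marginPrivacy}
\texttt{MarginLearner} is $(\eps,\delta)$-differentially private.
\end{claim}

\begin{proof}
Let $S,S'$ disagree only in round $t^*$, and fix a set $Q$ of outputs. Let $P_0$ be the probability of $Q$ given $b_{t^*}=0$, which is the same for both inputs. Let $P_1$ and $P_1'$ be its probabilities on $S$ and on $S'$ given $b_{t^*}=1$. Claim~\ref{claim:corePrivacy}, averaged over the other bits, gives $P_1\le e\cdot\min\{P_0,P_1'\}+\delta$. Since $\min\{P_0,P_1'\}\le\Pr_{S'}[Q]$,
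$$\Pr_S[Q]-\Pr_{S'}[Q]=q(P_1-P_1')\le q(e-1)\min\{P_0,P_1'\}+q\delta\le\eps\Pr_{S'}[Q]+\delta.\qedhere$$
\end{proof}

\begin{claim}\label{claim:discrepancy}
There is a $K=O\big(\log(2d)\cdot\log^{5/2}\frac{2dT}{\beta\delta}\big)$ such that for every fixed sequence of examples, with probability at least $1-\beta$ the set $E$ of mistakes of \texttt{MarginLearner} satisfies
$$\Big\|\sum_{t\in E}y_tx_t\Big\|_\infty\le K\sqrt{|E|/\eps}.$$
\end{claim}

\begin{proof}
Let $N=|E|$. The left-hand side equals $\max_j\sum_{t\in E}\bar z_t(j)$. The set $U$ of updates consists of the rounds $t\in E$ with $b_t=1$ and $x_t\ne0$. Once we condition on $b_1,\dots,b_T$, the input of \texttt{TicketPerceptron} is fixed. So by Theorem~\ref{thm:core}, with probability at least $1-\beta/2$,
\begin{equation}\label{eq:kept}
\max_j\sum_{t\in E}b_t\bar z_t(j)\le O(L\lambda^{5/2})\sqrt{|U|}.
\end{equation}

Next, whether $t\in E$ is decided before $b_t$ is drawn. By Observation~\ref{obs:chernoff}, we have $|U|\le2qN+\lambda$ except with probability $e^{-\lambda}$. For $s\in(0,1]$ and $a\in[-1,1]$ we have $\E[e^{s(q-b_t)a}]\le\exp(q(sa+e^{-sa}-1))\le e^{qs^2}$. Multiplying over the rounds in $E$ and applying Markov's inequality shows that, for fixed $j$ and $s$, except with probability $e^{-\lambda}$,
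\begin{equation}\label{eq:dropped}
\sum_{t\in E}(q-b_t)\bar z_t(j)\le sqN+\lambda/s .
\end{equation}
We require~\eqref{eq:dropped} for all $j\in[2d]$ and all $s=\sqrt{\lambda/(qm)}$, where $m$ is an integer in $[\lambda/q,T]$. The events of this paragraph fail with total probability at most $(2dT+1)e^{-\lambda}\le\beta/2$.

If $qN<\lambda$, then the left-hand side of the claim is at most $N\le\sqrt{\lambda N/q}$. Otherwise $|U|\le3qN$, and we add~\eqref{eq:kept} to~\eqref{eq:dropped} with $m=N$. This gives $q\sum_{t\in E}\bar z_t(j)\le O(L\lambda^{5/2})\sqrt{qN}$ for every $j$. In both cases the claim follows from $q=\eps/2$.
\end{proof}

Claim~\ref{claim:discrepancy} makes no assumption on the labels, and so it also covers sequences that are not separable. Define the {\em hinge loss} of $v$ at margin $\rho$ as
$$H(v,\rho)=\sum_{t=1}^T\max\big\{0,\;1-y_t\ip{v}{x_t}/\rho\big\}.$$

\begin{theorem}\label{thm:online}
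\texttt{MarginLearner} is an $(\eps,\delta)$-differentially private online learner that runs in polynomial time. For every fixed sequence of examples, with probability at least $1-\beta$, its number of mistakes is at most
$$H(v,\rho)+K\sqrt{\frac{H(v,\rho)}{\rho^2\eps}}+\frac{K^2}{\rho^2\eps}$$
simultaneously for all $\rho$ and all $v$ with $\|v\|_1\le1$. In particular, on a sequence with margin $\rho$ the number of mistakes is
$$O\left(\frac{1}{\rho^2\eps}\cdot\log^2(2d)\cdot\log^5\frac{2dT}{\beta\delta}\right).$$
\end{theorem}

\begin{proof}
Privacy is Claim~\ref{claim:marginPrivacy}. Let $N=|E|$, $H=H(v,\rho)$ and $a=K/(\rho\sqrt\eps)$. On the event of Claim~\ref{claim:discrepancy},
$$N-H\le\frac1\rho\sum_{t\in E}y_t\ip{v}{x_t}\le\frac1\rho\Big\|\sum_{t\in E}y_tx_t\Big\|_\infty\le a\sqrt N .$$
Hence $\sqrt N\le a+\sqrt H$, and so $N\le H+a\sqrt N\le H+a\sqrt H+a^2$.
\end{proof}

\begin{example}
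Let $a_0,\dots,a_d$ be integers whose absolute values sum to $W$, and suppose that $a_0+\sum_ja_jx(j)$ never vanishes on $\{\pm1\}^d$. After adding a constant attribute, this halfspace has margin $1/W$. It is therefore learned privately with $\tilde O(W^2/\eps)$ mistakes.
\end{example}

Taking $\beta=1/(2T)$ turns Theorem~\ref{thm:online} into a bound on the expected number of mistakes. A standard argument, which repeats the points of a shattered set, shows that its dependence on $\rho$ and $\eps$ is optimal.

\begin{theorem}\label{thm:lower}
Let $\delta\le\eps$, $d\ge1/\rho^2$ and $T\ge1/(\rho^2\eps)$. Every $(\eps,\delta)$-differentially private online learner makes at least $1/(64\rho^2\eps)$ mistakes in expectation on some sequence with margin $\rho$. This holds even if the learner may output arbitrary classifiers.
\end{theorem}

\begin{proof}
Let $m$ be the largest power of two that is at most $1/\rho^2$. Let $h_1,\dots,h_m$ be the rows of an $m\times m$ Hadamard matrix, padded with zeros to length $d$. For labels $y\in\{\pm1\}^m$ put $v=m^{-3/2}\sum_iy_ih_i$. Then $\|v\|_1\le\sqrt m\|v\|_2=1$ and $y_i\ip{v}{h_i}=m^{-1/2}\ge\rho$ for all $i$.

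Draw $y$ uniformly, and let $s=\lceil1/(4\eps)\rceil\le1/\eps$. Present $s$ copies of $(h_1,y_1)$, then $s$ copies of $(h_2,y_2)$, and so on, and fill any remaining rounds with copies of the last example. Consider a round in the $i$th block. Flipping $y_i$ changes at most $s-1$ of the examples that precede this round. By privacy, it changes the distribution of the current hypothesis by at most $(s-1)(e^\eps-1+\delta)\le3/4$ in total variation. No hypothesis is correct for both values of $y_i$, so the round is a mistake with probability at least $1/8$. The expected number of mistakes is at least $ms/8\ge1/(64\rho^2\eps)$, and some fixed $y$ attains this.
\end{proof}

\section{Extension to Sparse Threshold Functions}\label{sec:pac}

In this section we prove Theorem~\ref{thm:introPAC}. We work under the separation condition from Littlestone's analysis~\cite{Lit88}, for which Winnow makes $O(W\log(d)/\gamma^2)$ mistakes.

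\begin{definition}
Let $W\ge1$ and $\gamma\in(0,1]$. A distribution over $\{0,1\}^d\times\{\pm1\}$ is {\em $(W,\gamma)$-separable} if there is a nonnegative $v\in\R^d$ with $\|v\|_1\le W$ such that $\ip vx\ge1$ for all positive examples in its support, and $\ip vx\le1-\gamma$ for all negative ones. An {\em $(\alpha,\beta)$-PAC learner} receives independent examples from such a distribution, and with probability at least $1-\beta$ outputs a classifier whose error on the distribution is at most $\alpha$.
\end{definition}

Our learner reweights the sample as in boosting~\cite{FS97}, and it only ever increases the coefficients of its hypothesis, as in Young's algorithm for mixed packing and covering~\cite{You01}. Each {\em move} either selects an attribute or raises the threshold. As in private boosting~\cite{BCS20}, no example may carry a large weight. In addition, we delete an example once the selected attributes have covered it about $1/\gamma^2$ times. This extends the deletion rule of~\cite{GLMRT10,KMMS19}, in which covering once is enough. As a result, each example pays for only about $1/\gamma^2$ of the roughly $W/\gamma^2$ moves.

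\begin{algorithm}[ht]
\caption{\texttt{MultiCoverLearner}}
{\bf Settings:} $\lambda=\lceil C\ln\frac{2dW}{\alpha\beta\gamma\delta}\rceil$, \ $R=\lceil\log_2\frac4\alpha\rceil$, \ $B=\frac{4R}{\alpha}$, \ $J=\lceil\frac{384R}{\gamma^2}\rceil$, \ $\tau=\frac\gamma8$.

\smallskip
{\bf Input:} Examples $(x_i,y_i)\in\{0,1\}^d\times\{\pm1\}$ for $i\in[m]$.
\begin{enumerate}[leftmargin=18pt,itemsep=2pt]
\item Let $a_{i0}=-y_i$ and $\Delta_0=\gamma m/48$. For $j\in[d]$ let $a_{ij}=y_ix_i(j)$ and $\Delta_j=\Delta_0/W$. Give each example the weight $p_i=1$, and set $k_0=\dots=k_d=0$. Write $c(x)=\sum_{j=1}^dk_jx(j)$.
\item Run $R$ stages, each as follows.
\begin{enumerate}[itemsep=2pt]
\item Delete every example with $p_i>B$ or $c(x_i)>2J$.
\item For $j=0,\dots,d$ let $G_j=\frac1\tau\sum_ip_i(1-e^{-\tau a_{ij}})$, summing over the remaining examples. Toss coins with log-odds $\lambda(G_j/\Delta_j-2)$ for $j=0,\dots,d$, stopping at the first heads.
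\item If coin $j$ landed heads, make {\em move $j$}: increase $k_j$ by $1$ and multiply each $p_i$ by $e^{-\tau a_{ij}}$. Abort if $k_0>J$ or $\sum_{j=0}^dk_j>WJ$, and otherwise return to Step~2a.
\item If all coins landed tails, double all the weights and end the stage.
\end{enumerate}
\item Output the classifier that labels $x$ as positive if and only if $c(x)>k_0$.
\end{enumerate}
\end{algorithm}

\begin{claim}\label{claim:empirical}
Let the input come from a $(W,\gamma)$-separable distribution. With probability at least $1-\beta/2$, \texttt{MultiCoverLearner} does not abort, and its output misclassifies at most $\alpha m/2$ of the input examples.
\end{claim}

\begin{proof}
At most $(d+1)(WJ+R+1)$ coins are tossed, so with probability at least $1-\beta/2$ none misbehaves. Assume this. Then coin $j$ lands heads only if $G_j>\Delta_j$, and lands tails only if $G_j<3\Delta_j$. Let $\Phi$ be the total weight of the remaining examples. Move $j$ lowers $\Phi$ by $\tau G_j>\tau\Delta_j$.

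We first show that every stage, after its doubling, leaves $\Phi\le m$. Recall that $(1-e^{-\tau})/\tau\ge1-\tau$ and $(e^\tau-1)/\tau\le1+\tau$. Let $v$ be the separating vector, and consider
$$\Gamma=\sum_{j=1}^dv(j)G_j+\Big(1-\frac\gamma2\Big)G_0 .$$
Per unit of weight, a positive example contributes at least $(1-\tau)-(1-\frac\gamma2)(1+\tau)$ to $\Gamma$, and a negative example contributes at least $(1-\frac\gamma2)(1-\tau)-(1-\gamma)(1+\tau)$. Both quantities are at least $\frac\gamma2-2\tau=\frac\gamma4$, so $\Gamma\ge\gamma\Phi/4$. When all coins land tails we have $\Gamma\le6\Delta_0=\gamma m/8$. Hence $\Phi\le m/2$ before the doubling.

Each stage thus starts with $\Phi\le m$, and $\Phi$ only decreases until the doubling. So a stage makes move $0$ at most $m/(\tau\Delta_0)=384/\gamma^2$ times, and it makes at most $384W/\gamma^2$ moves in all. The algorithm therefore does not abort. Likewise, a stage deletes at most $m/B$ examples of weight above $B$, which is at most $\alpha m/4$ over all stages.

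After $s$ doublings, a remaining example has weight $p_i=2^s\exp(-\tau y_i(c(x_i)-k_0))$. A negative example with $c(x_i)>2J$ has $p_i>e^{\tau J}\ge e^{48R}>R\,2^R\ge B$, so it has already been counted. A positive example with $c(x_i)>2J$ is classified correctly at the end, because $k_0\le J$. Finally, a misclassified example that is never deleted ends with weight at least $2^R\ge4/\alpha$. As $\Phi\le m$ at the end, there are at most $\alpha m/4$ of these.
\end{proof}

\begin{claim}\label{claim:pacPrivacy}
If $m\ge2112\,BW\lambda^2\sqrt J/(\gamma\eps)$, then \texttt{MultiCoverLearner} is $(\eps,\delta)$-differentially private.
\end{claim}

\begin{proof}
Let the transcript consist of the outcomes of the coins. It determines the output. The weight of an example, and whether it has been deleted, depend only on that example and on the transcript. So along any transcript, the values of $G_j$ on two neighboring inputs differ only through the two examples in the position where the inputs disagree. Each of these contributes at most $2B$ in absolute value. Hence the log-odds differ by at most
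$$\kappa=\frac{4B\lambda W}{\Delta_0}=\frac{192BW\lambda}{\gamma m}\le\frac{\eps}{11\lambda\sqrt J}.$$

Coin $0$ lands heads at most $J+1$ times. A coin $j\ge1$ is sensitive only if one of the two examples $x$ is still present and has $x(j)=1$. If such a coin lands heads, then $c(x)$ grows by $1$. By Step~2a this happens at most $2J+1$ times for each of the two examples. So at most $h=5J+3\le6J$ sensitive coins land heads.

Apply Lemma~\ref{lem:privacy} with $V=0$ and $s=2\lambda/\eps$. We have $s\kappa\le2/11$ and $\eps_0\le\frac{60}{121}\eps+\frac\eps2\le\eps$.
\end{proof}

The two claims, together with a counting argument, give the PAC learner.

\begin{theorem}\label{thm:pac}
There is a polynomial-time $(\eps,\delta)$-differentially private $(\alpha,\beta)$-PAC learner for $(W,\gamma)$-separable distributions with sample complexity
$$O\left(\frac{W}{\gamma^2\alpha\eps}\cdot\log^{3/2}\frac2\alpha\cdot\log^2\frac{2dW}{\alpha\beta\gamma\delta}\right).$$
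\end{theorem}

\begin{proof}
Take the smallest $m$ allowed by Claim~\ref{claim:pacPrivacy}, which has the stated order. An output is described by at most $WJ$ moves, so there are at most $(d+2)^{WJ}$ possible outputs. By the Chernoff bound, a fixed classifier with error above $\alpha$ errs on at most $\alpha m/2$ examples with probability at most $e^{-\alpha m/8}$. Since $\sqrt J\le20\sqrt R/\gamma$, our choice of $m$ gives $\alpha m/8\ge2WJ\lambda\ge WJ\ln(d+2)+\ln(2/\beta)$. A union bound and Claim~\ref{claim:empirical} complete the proof.
\end{proof}

For an $r$-of-$k$ threshold function, use all $2d$ literals as attributes, and let $v$ equal $1/r$ on the $k$ relevant ones. Then $W=k/r$ and $\gamma=1/r$, so $W/\gamma^2=rk$. This proves Theorem~\ref{thm:introPAC}.

\section{Conclusion and Future Work}

We showed that the private mistake bound for halfspaces with $\ell_1$-margin $\rho$ is $\tilde\Theta(1/(\rho^2\eps))$, and that it can be attained in polynomial time. We did not optimize the logarithmic factors, and they are larger than Winnow's single $\log d$. Some growth with $T$ is inherent in private online learning when $\delta$ is small (see~\cite{San26}). Two questions remain. The first is whether the same rate is possible with $\delta=0$. The second concerns the sharper rate $\tilde O(rk)$, which we obtained only in the PAC model. For a disjunction of $k$ literals our online learner makes $\tilde O(k^2/\eps)$ mistakes, and the inefficient algorithm of~\cite{AFKT23} makes $\tilde O(k^{1.5}/\eps)$. We do not know whether $\tilde O(k/\eps)$ is achievable.

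\end{document}
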